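# Hiding Behind a Secret Radius: Near-Optimal Local Redaction for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep one record of a Markov chain private, other records must be erased as well. The Three-Region (3R) mechanisms of Maßny, Bitar, Ye and El Rouayheb do this locally, with an independent coin for each record, and the optimal mechanism of that kind is known for binary chains with the private record at one end. We show that local mechanisms do much better when their coins are correlated through a secret, data-independent redaction radius. For positively correlated binary chains, we give a closed-form mechanism that improves the 3R utility guarantee and can need fewer redactions than every independent-coin mechanism by an unbounded factor. A converse matches it up to an error that vanishes as one state becomes rare. For every finite ergodic chain, we determine the optimal number of redactions up to the mixing time times a logarithm, and we show that this logarithm is necessary.

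## I. Introduction

We study the release of correlated records when one of them has to stay private. Each record is either published unchanged or erased, and its owner must decide without seeing any other record.

A value whose likelihood depends too strongly on the private record can never be published. Our question is: *how many of the remaining, individually harmless values can be published together?*

The difficulty is that erasures are informative. A run of erasures suggests a run of revealing values, so some harmless values must be erased as cover. Independent coins are an expensive source of cover, because the probability of a run is the product of the individual erasure probabilities. We let the owners erase a whole run at once, by sharing a random radius that is hidden from the analyst. The radius does not depend on the data, and no data are exchanged.

### A. Related Work

Song, Wang and Chaudhuri [1] protect a record by separating nearby records from remote ones. Maßny, Bitar, Ye and El Rouayheb [2] introduced the pointwise-influence and identified a medium region $\mathcal M$ between the always-erased records and the always-released records $\mathcal S$. For a binary chain with stationary law $(\pi_0,\pi_1)$, their main theorem gives the utility

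$$\nu_{\rm 3R}=\frac1n\Big[|\mathcal S|+\pi_0\sum_{t\in\mathcal M}(1-q_t)\Big],\tag{1}$$

where $q_t$ is the probability of erasing a zero. The same authors [3] later characterized, through a Markov decision process, the optimal independent-coin mechanism for binary chains with the private record at one end. They left larger alphabets open. These two works are the closest to ours.

Non-local redaction can achieve perfect privacy [4], [5]. The mechanisms of [5] also erase a random window, but its length is computed from the data. Secretly correlated randomness is known to improve local mechanisms for mean and sum estimation [6], [7].

We borrow several ideas. Erasing harmless records as cover appears in one-sided differential privacy [8]. Our decoys use the shift property of geometric noise [9] and the idea of padding with dummies [10]. Lemma 3 is related to the representation of binary Markov chains by random intervals in [11].

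### B. Contributions

- We give a closed-form mechanism that replaces the design value $q$ in (1) by at most $q^k$, where $k$ is the size of the medium region on that side.
- We prove a converse showing that this mechanism is nearly optimal for every position of the private record. Independent coins can be worse by an unbounded factor.
- We extend achievability to all finite alphabets, with an additive gap to optimality. The gap in our bound has the best possible order.

Our mechanisms satisfy the locality condition stated in [2]. They do use a resource that the constructions of [2], [3] do not, namely a shared secret, and so lie outside the class optimized in [3]. Corollary 2 shows that our guarantees are impossible within that class.

## II. Problem Setting

*Notation.* Let $[n]=\{1,\dots,n\}$. Logarithms are natural. For a real function $v$ on a finite set, $\operatorname{osc}v=\max v-\min v$. Inequalities between measures are pointwise.

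*Problem setting.* The records $\mathbf X=(X_1,\dots,X_n)$ form a stationary, irreducible, aperiodic Markov chain on a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Its transition matrix is $P$ and its stationary law is $\pi$. The record $X_p$ is private, and $\Pr_x$ and $\mathbb E_x$ denote conditioning on $X_p=x$.

The two sides $s\in\{\ell,r\}$ of $X_p$ contain $n_\ell=p-1$ and $n_r=n-p$ records. Let $X_{s,t}$ be the record at distance $t$ on side $s$, and index outputs likewise. Given $X_p$, the sides are independent Markov chains. Their transition matrices are $P_r=P$ and its time reversal $P_\ell$.

*Definitions.*

**Definition 1 (Local redaction).** A *local mechanism* outputs $Y_t=\varphi_t(X_t,U)\in\{X_t,\perp\}$, where the seed $U$ is independent of $\mathbf X$ and unknown to the analyst. It is a *product mechanism* if the $Y_t$ are independent given $\mathbf X$.

Every local mechanism satisfies the condition $\Pr(Y_t=y\mid\mathbf X)=\Pr(Y_t=y\mid X_t)$ of [2].

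**Definition 2 (Privacy and utility [2], [3]).** A mechanism is *$\epsilon$-private* if $\Pr_x(\mathbf Y=\mathbf y)\le e^\epsilon\Pr_{x'}(\mathbf Y=\mathbf y)$ for all $x,x',\mathbf y$. Its *cost* $D$ is the expected number of erasures, and its *utility* is $\nu=1-D/n$.

Fix $\epsilon>0$. Let $D^\star$ and $D^\star_{\rm prod}$ be the infimal costs of $\epsilon$-private local and product mechanisms, respectively. The *pointwise-influence* [2] is

$$i_{s,t}(y)=\log\frac{\max_xP_s^t(x,y)}{\min_xP_s^t(x,y)}\in[0,\infty].$$

Put

$$B_s=\sum_{t=1}^{n_s}\pi\{y:i_{s,t}(y)>\epsilon\},\qquad B=1+B_\ell+B_r .$$

**Lemma 1 (cf. [2, Lemma 1]).** *An $\epsilon$-private local mechanism never releases $X_p$, and never releases $X_{s,t}=y$ if $i_{s,t}(y)>\epsilon$. Hence $D^\star\ge B$.*

*Proof.* We have $\Pr_x(Y_{s,t}=y)=\rho\,P_s^t(x,y)$ with $\rho$ independent of $x$. If $\rho>0$, privacy forces $i_{s,t}(y)\le\epsilon$. The case $t=0$ covers $X_p$. ∎

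*The binary model.* Here $P(0,1)=\alpha$ and $P(1,0)=\beta$, with $0<\alpha\le\beta$ and $\lambda=1-\alpha-\beta>0$. Then $P_\ell=P$ and $\pi_1=1-\pi_0=\alpha/(\alpha+\beta)\le1/2$. Moreover,

$$P^t(0,0)-P^t(1,0)=P^t(1,1)-P^t(0,1)=\lambda^t .$$

The influences of a zero and of a one are

$$\check\imath(t)=\log\frac{P^t(0,0)}{P^t(1,0)}=\log\frac{1+\frac\alpha\beta\lambda^t}{1-\lambda^t},\qquad
\hat\imath(t)=\log\frac{P^t(1,1)}{P^t(0,1)}=\log\frac{1+\frac\beta\alpha\lambda^t}{1-\lambda^t}.\tag{2}$$

Both decrease to $0$, and $\check\imath\le\hat\imath$. Let $\check\imath_s,\hat\imath_s$ equal $\check\imath,\hat\imath$ on $[n_s]$ and equal $0$ at $n_s+1$. Define

$$\Gamma=\{(a_\ell,a_r)\in[n_\ell+1]\times[n_r+1]:\ \check\imath_\ell(a_\ell)+\check\imath_r(a_r)\le\epsilon\}.$$

## III. Main Results

Our first result is the privacy-utility tradeoff of the Secret-Radius (SR) mechanism constructed in Section IV. On side $s$, its medium region consists of the distances $a_s\le t<b_s$.

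**Theorem 1.** *In the binary model, let $(a_\ell,a_r)\in\Gamma$ and $a_s\le b_s\le n_s+1$. Put $\delta_s=\hat\imath_s(b_s)$ and assume $\delta=\delta_\ell+\delta_r\le\epsilon$. There is an $\epsilon$-private local mechanism with utility*

$$\nu_{\rm SR}=\frac1n\sum_{s}\Big[n_s+1-b_s+\pi_0\sum_{t=a_s}^{b_s-1}(1-q_{s,t})\Big],$$

*where*

$$q_{s,t}=g\,\frac{1-h_{s,t}}{1-g\,h_{s,t}},\qquad g=e^{\delta-\epsilon},\qquad h_{s,t}=e^{-\check\imath(t)-\delta_s}.\tag{3}$$

**Corollary 1.** *Take the regions of the closed-form 3R mechanism of [2], for any budget split $\epsilon_\ell+\epsilon_r\le\epsilon$. Suppose it has $k_s\ge1$ medium records on side $s$ and erases their zeros with probability $q_s^{\rm 3R}$. Theorem 1 applies to the same regions and gives*

$$q_{s,t}\le(q_s^{\rm 3R})^{k_s},$$

*with strict inequality unless $\delta=\epsilon$.*

*Proof.* The 3R regions satisfy $\check\imath_s(a_s)\le\epsilon_s$ and $\delta_s\le\epsilon_s$. The design value in [2, Sec. IV-B] is a maximum of several terms, one of which is $\exp(-(\epsilon_s-\delta_s)/k_s)$. Thus $q_{s,t}\le g\le e^{\delta_s-\epsilon_s}\le(q_s^{\rm 3R})^{k_s}$. The first inequality is strict if $g<1$. ∎

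With well-chosen regions, Theorem 1 is nearly optimal. Define

$$q_t^\circ=\frac{1-e^{-\check\imath(t)}}{e^\epsilon-e^{-\check\imath(t)}},\qquad
W=\min_{(a_\ell,a_r)\in\Gamma}\Big[a_\ell+a_r-1+\sum_s\sum_{t=a_s}^{n_s}q^\circ_t\Big].$$

The probabilities $q_t^\circ$ use the full budget $\epsilon$ on both sides at once.

**Theorem 2.** *In the binary model, let $j=\lceil\log(2/\pi_1)/\log(1/\lambda)\rceil$. For all $n$, $p$ and $\epsilon>0$,*

$$W-5j\pi_1\le D^\star\le W+7j\pi_1,$$

*and a mechanism from Theorem 1 meets the upper bound. In particular, for fixed $\beta$ and $\alpha\to0$, we have $D^\star=W+O(\alpha\log(1/\alpha))$, uniformly in $n$, $p$ and $\epsilon$.*

The proof is in Appendix A. The next statement, proved in Appendix B, compares SR mechanisms with all product mechanisms, including the optimal ones of [3].

**Corollary 2.** *In the binary model, $D^\star$ is bounded by a constant depending only on $\beta$ and $\epsilon$. In contrast,*

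$$D^\star_{\rm prod}\ge(1-\beta)(m-\epsilon-1)$$

*for every $m\in[n-1]$ with $2m\alpha\le e^{-\epsilon}(1-\beta)^m$. Hence, for fixed $\beta$ and $\epsilon$, the ratio $D^\star_{\rm prod}/D^\star$ tends to infinity as $n\to\infty$ and $\alpha\to0$.*

For instance, let $\alpha=e^{-\epsilon}(1-\beta)^n/(2n)$ and $n\to\infty$. Every product mechanism has utility at most $\beta+o(1)$, while SR mechanisms have utility $1-O(1/n)$.

We now turn to general alphabets. Let $\tau_s$ be the smaller of $n_s$ and the mixing time of $P_s$. By the mixing time we mean the least $t\ge1$ at which all rows of $P_s^t$ are within total variation distance $1/4$ of each other. Put $\tau=\tau_\ell+\tau_r$.

**Theorem 3.** *For every chain as in Section II and all $n$, $p$ and $\epsilon>0$,*

$$B\le D^\star\le B+46\,\tau\,\big(\epsilon+\log(40B)\big),\qquad\text{and}\qquad\tau\le16e^\epsilon B .$$

*Thus $D^\star=O(B\log 2B)$, with a constant depending only on $\epsilon$. Conversely, for every fixed $\epsilon$ there are instances, indexed by $\sigma\to\infty$, with $B=O(\sigma)$, $\tau=O(\sigma)$ and $D^\star\ge(1-o(1))\,\sigma\log\sigma$.*

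The proof is in Appendices C and D. Neither the alphabet size nor the smallest stationary probability appears in the bound. For binary chains, $1-B/n$ is exactly (1) with every $q_t=0$ and with the regions taken at level $\epsilon$ instead of $\epsilon/2$.

**Example 1.** Take the numerical setting of [2]: $p=1$, $n=10$, $\alpha=0.01$, $\beta=0.8$ and $\epsilon=1$. Ones at distances $1$ and $2$ must be erased. Suppose a product mechanism erases zeros there with probabilities $q_1,q_2$. Privacy of the event that both records are erased requires

$$q_1\ge0.091\,\frac{0.2+0.8q_2}{0.01+0.99q_2}.$$

This gives $q_1+q_2\ge0.32$, so $D^\star_{\rm prod}\ge1.34$.

Theorem 1 with $a_r=1$ and $b_r=6$ erases zeros at distances $1,\dots,5$ with probabilities of about $0.102$, $0.023$, $0.006$, $0.003$ and $0.002$. Its cost is below $1.20$, of which $1$ is the private record itself.

## IV. SR Mechanisms

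An SR mechanism is specified by sets $\mathcal E_{s,t}\subseteq\mathcal X$ of *eligible* values and by random radii $A_s\in[n_s+1]$. The pair $(A_\ell,A_r)$ is the seed. The mechanism erases $X_p$ and outputs

$$Y_{s,t}=\begin{cases}X_{s,t}&\text{if }t\ge A_s\text{ and }X_{s,t}\in\mathcal E_{s,t},\\ \perp&\text{otherwise.}\end{cases}$$

### A. Privacy and utility

The cost is

$$D=1+\sum_s\sum_{t=1}^{n_s}\big[1-\Pr(A_s\le t)\,\pi(\mathcal E_{s,t})\big].\tag{4}$$

Append to each side a constant dummy record $X_{s,n_s+1}=*$, which is always eligible. The *first release* $V_s=(t,y)$ is the distance and value of the nearest released record on side $s$. As in [2], [3], [5], only first releases matter.

**Lemma 2.** *If the pair $(V_\ell,V_r)$ is $\epsilon$-private, then so is $\mathbf Y$.*

*Proof.* Condition on $X_p$, on the radii, and on $V_s=(t_s,y_s)$ for both sides. These conditions involve no record beyond distance $t_s$ on side $s$. The outputs before $t_s$ are erasures. Since $A_s\le t_s$, the outputs after $t_s$ are fixed functions of the corresponding records. Those records form independent chains started at $y_\ell$ and $y_r$. The conditional law of $\mathbf Y$ therefore depends only on $(V_\ell,V_r)$. ∎

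### B. Mechanism design

We prove Theorem 1. Take $\mathcal E_{s,t}=\{0\}$ for $t<b_s$ and $\mathcal E_{s,t}=\{0,1\}$ for $b_s\le t\le n_s$.

If $\delta=\epsilon$, then (3) equals $1$, and we set $A_s=b_s$. The first releases are then conditionally independent with likelihood ratios at most $e^{\delta_s}$, which proves the claim. Assume from now on that $\delta<\epsilon$.

A *decoy* on side $s$ is a random variable $G_s\in[b_s]$ with $\Pr(G_s\le t)=h_{s,t}$ for $t<b_s$. Draw a single integer $N\ge0$ for both sides, with $\Pr(N=k)=(1-g)g^k$. Then draw $N$ independent decoys on each side and put

$$A_s=\max\{a_s,G_s^{(1)},\dots,G_s^{(N)}\}.$$

For $a_s\le t<b_s$, this gives $\Pr(A_s\le t)=(1-g)/(1-gh_{s,t})=1-q_{s,t}$. The utility in Theorem 1 follows from (4).

For privacy, we show that changing $X_p$ from $0$ to $1$ looks like adding one decoy on each side.

**Lemma 3 (Masking).** *Let $(\xi_t)_{t\ge1}$ be the binary chain started from $\xi_0=0$. Let $G^\circ\ge1$ be an independent integer with $\Pr(G^\circ\le t)=e^{-\check\imath(t)}$. Put $\tilde\xi_t=1$ for $t<G^\circ$ and $\tilde\xi_t=\xi_t$ otherwise. Then $(\tilde\xi_t)_{t\ge1}$ has the law of the chain started from $1$.*

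*Proof.* Let $S$ be a finite set of positive integers with minimum $t$. Then

$$\Pr(\tilde\xi=0\text{ on }S)=\frac{P^t(1,0)}{P^t(0,0)}\,\Pr(\xi=0\text{ on }S).$$

By the Markov property, this is the probability that the chain started from $1$ vanishes on $S$. These probabilities determine the law, by inclusion–exclusion. ∎

Let $Q^x_{s,a}$ be the law of $V_s$ given $X_p=x$ and $A_s=a$.

**Lemma 4.** *For $1\le a\le b_s$,*

$$Q^0_{s,a}\le e^{\check\imath_s(a)}Q^1_{s,a}\qquad\text{and}\qquad Q^1_{s,a}\le e^{\delta_s}\,\mathbb E\big[Q^0_{s,\max\{a,G_s\}}\big].$$

*Proof.* We drop $s$ from $Q$ and $b$. The first inequality is trivial for $a=n_s+1$. Otherwise $V_s$ depends on $X_p$ only through $X_{s,a}$, and $P^a(0,y)\le e^{\check\imath(a)}P^a(1,y)$ for both values of $y$.

For the second inequality, run the mechanism with radius $a$ on $\tilde\xi$. If $G^\circ=t\le b$, the first release equals that of $\xi$ with radius $\max\{a,t\}$, because ones before $b$ are ineligible. If $G^\circ>b$ and $b=n_s+1$, the first release is the dummy, as it is under $Q_b^0$. In that case $G_s$ has the law of $\min\{G^\circ,b\}$, and the claim holds with equality.

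If $G^\circ>b$ and $b\le n_s$, the first release is $(b,1)$. This outcome has probability $P^b(0,1)$ under $Q_b^0$. Hence

$$Q_a^1\le\sum_{t\le b}\Pr(G^\circ=t)\,Q^0_{\max\{a,t\}}+\frac{\Pr(G^\circ>b)}{P^b(0,1)}\,Q_b^0 .$$

Since $\Pr(G^\circ>b)=\lambda^b/P^b(0,0)$, the coefficients sum to

$$1+\frac{\lambda^b}{P^b(0,0)}\Big(\frac1{P^b(0,1)}-1\Big)=1+\frac{\lambda^b}{P^b(0,1)}=e^{\delta_s}.$$

After division by $e^{\delta_s}$, their partial sum up to $t<b$ is $h_{s,t}$. They therefore give the law of $G_s$. ∎

*Proof of privacy in Theorem 1.* Let $R_k^x$ be the law of $(V_\ell,V_r)$ given $X_p=x$ and $N=k$. Under this conditioning the sides are independent. Since $A_s\ge a_s$ and $(a_\ell,a_r)\in\Gamma$, the first part of Lemma 4 gives $R_k^0\le e^\epsilon R_k^1$. Averaging over $N$ proves one direction.

The second part gives $R_k^1\le e^\delta R^0_{k+1}$. Therefore

$$\sum_{k\ge0}(1-g)g^kR_k^1\le\frac{e^\delta}{g}\sum_{k\ge1}(1-g)g^kR_k^0\le e^\epsilon\sum_{k\ge0}(1-g)g^kR_k^0 ,$$

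which is the other direction. Lemma 2 completes the proof. ∎

## V. Discussion and Conclusion

The table lists rounded values for the setting of Example 1. The first three rows are computed from the redaction probabilities reported in [2].

| Mechanism | Cost $D$ | Utility $\nu$ |
|---|---|---|
| Markov quilt | 3.00 | 0.700 |
| 3R, closed form | 2.52 | 0.748 |
| 3R, numerically tuned | 2.11 | 0.789 |
| SR, same regions ($b_r=3$) | 1.75 | 0.825 |
| SR, $b_r=6$ | 1.20 | 0.880 |
| Bound for all local mechanisms (Lemma 5, $m=3$) | 1.12 | 0.888 |

Little coordination is needed. The user who requests privacy can draw the radii and confidentially send one bit to each owner in the medium region. Secrecy is essential: conditionally on a public seed, a local mechanism is deterministic and hence a product mechanism.

Theorems 1 and 2 assume positive correlation, while Theorem 3 does not. For $\alpha+\beta>1$, the formulas (2) hold with absolute values, and $|\lambda|\le\alpha/\beta$ gives $\hat\imath(t+2)\le\check\imath(t)$. The medium region then has at most two records per side.

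We have not determined $D^\star$ exactly for fixed $\alpha$. When $\alpha/\beta$ is not small, a tuned product mechanism can beat the closed form (3). The exact tradeoff, and the protection of several records at once, remain open.

## Appendix

### A. Proof of Theorem 2

For $m\ge1$ and $a\in\Gamma$, define the truncated objective

$$H_m(a)=1+\sum_s\sum_{t=1}^{\min\{n_s,m-1\}}\big[\mathbf 1(t<a_s)+q_t^\circ\,\mathbf 1(t\ge a_s)\big],\qquad W_m=\min_\Gamma H_m\le W .$$

**Lemma 5.** *Every $\epsilon$-private local mechanism satisfies*

$$1+\sum_s\sum_{t=1}^{\min\{n_s,m-1\}}\Pr(Y_{s,t}\ne0)\ge W_m .$$

*Proof.* Let $Z_s$ be the least $t$ with $Y_{s,t}=0$, or $n_s+1$ if there is none. Put $Z=(Z_\ell,Z_r)$.

First, $Z\in\Gamma$ almost surely. Indeed, let $z$ be a possible value, and consider the event that $Y_{s,z_s}=0$ for every $s$ with $z_s\le n_s$. Given $X_p=x$, it has probability $\rho\prod_{s:z_s\le n_s}P^{z_s}(x,0)$, where $\rho>0$ does not depend on $x$. Privacy now gives $z\in\Gamma$.

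Let $G^\circ_\ell,G^\circ_r$ be independent copies of $G^\circ$, capped at $n_\ell+1$ and $n_r+1$. The set $\Gamma$ is closed under increasing coordinates, so for $f:\Gamma\to\mathbb R$ we can define

$$(Kf)(z)=\mathbb E\,f\big(\max\{z_\ell,G_\ell^\circ\},\max\{z_r,G_r^\circ\}\big).$$

Draw data given $X_p=0$ and mask both sides. By Lemma 3, the masked sides have the law of the data given $X_p=1$. Run the mechanism on both datasets with the same seed, obtaining $Z$ and $\tilde Z$. A zero released from the masked data lies at distance at least $G_s^\circ$. By locality, it is also released from the unmasked data. Thus $\tilde Z_s\ge\max\{Z_s,G_s^\circ\}$. For every nonnegative, coordinatewise nondecreasing $f$, this and privacy give

$$\mathbb E_0(Kf)(Z)\le\mathbb E_1f(Z)\le e^\epsilon\,\mathbb E_0f(Z).\tag{5}$$

Let $c(z)=1+\sum_s\sum_{t=1}^{\min\{n_s,m-1\}}\mathbf 1(t<z_s)$. The identity

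$$(1-e^{-\epsilon})\sum_{k\ge0}e^{-k\epsilon}\big(1-e^{-k\check\imath(t)}\big)=q_t^\circ$$

shows that $H_m=(1-e^{-\epsilon})\sum_{k\ge0}e^{-k\epsilon}K^kc$. The function $f=H_m-W_m$ is therefore nonnegative and nondecreasing, and it satisfies

$$f-e^{-\epsilon}Kf=(1-e^{-\epsilon})(c-W_m).$$

By (5), $\mathbb E_0c(Z)\ge W_m$. Finally,

$$\Pr\nolimits_0(Z_s>t)\le\Pr\nolimits_0(Y_{s,t}\ne0)\le\Pr(Y_{s,t}\ne0),$$

where the last step uses locality and $P^t(0,0)\ge\pi_0$. ∎

*Choice of the cutoff.* As a function of $u=\lambda^t$, the influence $\check\imath(t)$ equals $\log(1+\alpha u/\beta)-\log(1-u)$. This function vanishes at $0$, is at least $u$, and is convex because $\alpha\le\beta$. Hence

$$\lambda^t\le\check\imath(t),\qquad\check\imath(t+k)\le\lambda^k\,\check\imath(t).\tag{6}$$

Let $a^\circ=\min\{t\ge1:\check\imath(t)\le\epsilon\}$ and $m=a^\circ+2j$. From $\lambda^j\le\pi_1/2\le1/4$ and (6),

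$$\frac{\lambda^{2j}}{1-\lambda^{2j}}\le\frac{\pi_1^2}3,\qquad q_t^\circ\le\frac{\check\imath(t)}{e^\epsilon-1}\le\lambda^{t-a^\circ}\quad(t\ge a^\circ).\tag{7}$$

Note also that $a\in\Gamma$ and $a_s\le n_s$ imply $a_s\ge a^\circ$.

We claim that $H_m$ has a minimizer with $a_\ell,a_r\le m$. Suppose a minimizer has $a_r>m$, and let $w=a^\circ+j$. Replace $a_r$ by $w$, and replace $a_\ell$ by $\max\{a_\ell,\min\{w,n_\ell+1\}\}$. The new pair is in $\Gamma$, since $\check\imath(w)\le\epsilon/2$ by (6).

This change removes $j$ terms $1-q_t^\circ$ with $t\ge w$ and adds at most $j$ such terms with $t<w$. As $1-q^\circ_t$ increases in $t$, the objective does not increase. If $a_\ell>m$, repeat with the sides exchanged, which leaves $a_r=w$ unchanged. This proves the claim. Fix such a minimizer $a$.

*Lower bound.* By Lemma 1, no one is released at a distance below $a^\circ$ with value $1$. Lemma 5 therefore gives $D^\star\ge W_m-4j\pi_1$. Evaluate the objective of $W$ at $a$, and use (7) and $1-\lambda^{2j}\le2j(1-\lambda)$:

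$$W-W_m\le2\sum_{t\ge m}q_t^\circ\le\frac{2\lambda^{2j}}{1-\lambda}\le\frac{4j\pi_1^2}{3}\le j\pi_1 .$$

Thus $D^\star\ge W-5j\pi_1$.

*Upper bound.* Apply Theorem 1 with $a$ and $b_s=\min\{m,n_s+1\}$. By (6) and (7),

$$\delta_s\le e^{\hat\imath(m)}-1=\frac{\lambda^m}{\pi_1(1-\lambda^m)}\le\frac{\lambda^{a^\circ}\pi_1}3\le\frac{\epsilon\pi_1}3 .$$

In particular $\delta<\epsilon$. Concavity of $1-e^{-x}$ gives $1-g\ge(1-\delta/\epsilon)(1-e^{-\epsilon})$, and we have $gh_{s,t}\ge e^{-\epsilon-\check\imath(t)}$. Hence

$$1-q_{s,t}=\frac{1-g}{1-gh_{s,t}}\ge(1-\delta/\epsilon)(1-q_t^\circ).$$

It follows that $q_{s,t}\le q_t^\circ+2\pi_1/3$. Each of the at most $4j$ medium records is then erased with probability at most $q_t^\circ+5\pi_1/3$. Therefore $D\le W_m+20j\pi_1/3\le W+7j\pi_1$. ∎

### B. Proof of Corollary 2

Let $w\ge1$ be the least integer with $(1-\beta)^{w-1}\log(1/\beta)\le\epsilon/2$. Since $\check\imath(1)\le\log(1/\beta)$ and $\lambda\le1-\beta$, (6) gives $\check\imath(w)\le\epsilon/2$. Taking $a_s=\min\{w,n_s+1\}$ and using (7), we get $W\le2w+2/\beta$. Also $j\pi_1\le\pi_1+\pi_1\log(2/\pi_1)/\beta\le2/\beta$. Theorem 2 now gives $D^\star\le2w+16/\beta$.

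For the lower bound, choose $m$ other records that form an interval together with $X_p$. Given $X_p=1$, they are all ones with probability $(1-\beta)^m$. Given $X_p=0$, they contain a one with probability at most $m\alpha$. By the hypothesis on $m$ and Lemma 1, their ones are always erased.

Let $q_1,\dots,q_m$ be the probabilities with which a product mechanism erases their zeros. Privacy of the event that all $m$ records are erased gives

$$(1-\beta)^m\le e^\epsilon\Big(\prod_kq_k+m\alpha\Big).$$

Hence $\prod_kq_k\ge\frac12e^{-\epsilon}(1-\beta)^m$. By the inequality of arithmetic and geometric means,

$$D\ge\sum_kq_k\ge m(1-\beta)e^{-(\epsilon+\log2)/m}\ge(1-\beta)(m-\epsilon-1).\qquad∎$$

### C. Upper bound in Theorem 3

The lower bound is Lemma 1. For the upper bound, put $M=40e^\epsilon B$. For each side we prove that $\tau_s\le8e^\epsilon B=M/5$, and we construct an $(\epsilon/2)$-private first release at cost at most $B_s+46\tau_s\log M$. With independent radii, the two first releases are independent given $X_p$, so Lemma 2 then gives the theorem.

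If $\tau_s=n_s$, the construction simply erases the whole side. Fix a side and write $P$, $X_t$, $m$ for $P_s$, $X_{s,t}$, $n_s$.

*Step 1: preliminary estimates.* Let $T(y)=\min\{t\ge1:i_{s,t}(y)\le\epsilon\}$. The number $\pi(y)$ and every entry of $P^{t+1}(\cdot,y)$ are averages of the entries of $P^t(\cdot,y)$. So $i_{s,t}(y)$ is nonincreasing in $t$, and for $t\ge T(y)$,

$$e^{-\epsilon}\pi(y)\le P^t(x,y)\le e^\epsilon\pi(y),\qquad\operatorname{osc}P^t(\cdot,y)\le(e^\epsilon-1)\pi(y).\tag{8}$$

Moreover, $B_s=\sum_y\pi(y)\min\{T(y)-1,m\}$.

Let $\mathcal G=\{y:T(y)\le2B\}$. If $m\ge2B$, then $\lfloor2B\rfloor(1-\pi(\mathcal G))\le B_s\le B-1$, so $\pi(\mathcal G)\ge1/2$. By (8), the rows of $P^{\lfloor2B\rfloor}$ are then within distance $1-e^{-\epsilon}/2$ of each other. The largest distance between rows is submultiplicative [12, Ch. 4]. After $\lceil3e^\epsilon\rceil\le4e^\epsilon$ such blocks it is at most $e^{-3/2}<1/4$. Thus $\tau_s\le8e^\epsilon B$. This bound is trivial if $m<2B$.

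Now assume $\tau_s<m$, so that $\tau_s$ is the mixing time. Then $P^{\tau_s}$ multiplies oscillations by at most $1/4$. If $m\ge2B$, we also have $P^{\tau_s}(x,\mathcal G)\ge1/4$ for every $x$. Since $(3/4)^{\lfloor k/\tau_s\rfloor}\le\frac43e^{-k/(4\tau_s)}$, we obtain

$$\operatorname{osc}(P^kf)\le\tfrac43e^{-k/(4\tau_s)}\operatorname{osc}f,\tag{9}$$

$$\Pr(X_{v+1},\dots,X_{v+k}\notin\mathcal G)\le\tfrac43e^{-k/(4\tau_s)}\quad\text{if }m\ge2B.\tag{10}$$

*Step 2: the mechanism and its cost.* Set $\theta=1/M$, $\kappa=M^{-4}$ and $d=44\tau_s\log M$. Note that $\kappa\le\theta^2/(8\tau_s)$. For $t\le m$, let

$$\mathcal E_t=\{y:T(y)+d\le(1-\theta)t\}.$$

Let $A'$ equal $t$ with probability $\kappa^2e^{-\kappa t}$ for each $t\ge2$, and equal $1$ otherwise. The radius is $A=\min\{A',m+1\}$. We have

$$\sum_{t\ge1}\kappa^2e^{-\kappa t}\le\kappa<1,\qquad\sum_{t\ge1}t\kappa^2e^{-\kappa t}=\frac{\kappa^2}{4\sinh^2(\kappa/2)}\le1 .$$

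Hence $\Pr(A=t)\ge\kappa^2e^{-\kappa t}$ for all $t\in[m+1]$, and $\mathbb E[A-1]\le1$. By (4), the cost of the side is at most

$$1+\sum_y\pi(y)\min\Big\{m,\frac{T(y)+d}{1-\theta}\Big\}\le1+\frac{B_s+1+d}{1-\theta}\le B_s+3+\frac{40}{39}d\le B_s+46\tau_s\log M .$$

*Step 3: decomposition at the last eligible record.* Put $\eta=\frac43(e^\epsilon-1)M^{-11}$. If $u\le m$ and $z\in\mathcal E_u$, then $u-T(z)\ge d+\theta u$. So (8) and (9) give

$$\operatorname{osc}P^u(\cdot,z)\le\eta\,e^{-\theta u/(4\tau_s)}\pi(z).\tag{11}$$

Fix $t\in[m+1]$ and $y\in\mathcal E_t$. For the dummy, use $\mathcal E_{m+1}=\{*\}$, $\pi(*)=1$ and $T(*)=1$. Let $f(x)=\Pr_x(V_s=(t,y))$. Considering only the event $A=t$, and using (8),

$$\min f\ge\kappa^2e^{-\kappa t}e^{-\epsilon}\pi(y).\tag{12}$$

Let $L$ be the largest $u\in[t-1]$ with $X_u\in\mathcal E_u$, or $0$ if there is none. Then $V_s=(t,y)$ exactly when $X_t=y$ and $L<A\le t$. With $F(u)=\Pr(A\le u)$, it follows that

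$$f(x)=F(t)\Pr\nolimits_x(X_t=y)-\sum_{u=1}^{t-1}F(u)\sum_{z\in\mathcal E_u}P^u(x,z)\,J_u(z).$$

Here

$$J_u(z)=\Pr(X_v\notin\mathcal E_v\text{ for }u<v<t,\ X_t=y\mid X_u=z)$$

does not depend on $x$. Apply (11) to each term; for the dummy, the first term is constant. Under the stationary law, $\sum_{z\in\mathcal E_u}\pi(z)J_u(z)=\Pr(L=u,X_t=y)$. Therefore

$$\operatorname{osc}f\le\eta\big(e^{-\kappa t}\pi(y)+\Phi\big),\qquad\Phi=\mathbb E\big[e^{-\theta L/(4\tau_s)}\mathbf 1(X_t=y)\big].\tag{13}$$

*Step 4: we show that $\Phi\le3e^\epsilon e^{-\kappa t}\pi(y)$.* If $t\le M^4$, then $\kappa t\le1$, and the claim follows from $\Phi\le\pi(y)$.

Let $t>M^4$, which implies $m\ge2B$. The event $L\ge\theta t/2$ contributes at most $e^{-\theta^2t/(8\tau_s)}\pi(y)\le e^{-\kappa t}\pi(y)$ to $\Phi$.

For $\theta t/2<v<t$, we have

$$(1-\theta)v\ge M^3/4\ge10M^2\ge2B+d,$$

so $\mathcal G\subseteq\mathcal E_v$. On the event $L<\theta t/2$, the chain therefore avoids $\mathcal G$ at all times $v$ with $\lfloor\theta t/2\rfloor<v\le t-T(y)$. There are at least $\theta t/2$ such times, since $t-T(y)\ge\theta t$. Given the path up to time $t-T(y)$, the probability of $X_t=y$ is at most $e^\epsilon\pi(y)$ by (8). By (10), this event contributes at most

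$$\tfrac43e^{-\theta t/(8\tau_s)}e^\epsilon\pi(y)\le\tfrac43e^\epsilon e^{-\kappa t}\pi(y).$$

Adding the two contributions proves the claim.

*Step 5: conclusion.* By (12), (13) and Step 4,

$$\frac{\operatorname{osc}f}{\min f}\le\frac{4e^{2\epsilon}\eta}{\kappa^2}=\frac{16\,e^{2\epsilon}(e^{\epsilon/2}+1)}{3M^3}\,(e^{\epsilon/2}-1)\le e^{\epsilon/2}-1,$$

because $M\ge40e^\epsilon$. Hence $\max f\le e^{\epsilon/2}\min f$, as required. ∎

### D. The logarithm in Theorem 3 is necessary

For large $\sigma$, let $m=\lfloor\sigma\log\sigma\rfloor$ and $\mu=e^{-1/\sigma}$. Take $p=1$, $n=m+1$ and $\mathcal X=\{0,\dots,m\}$. From a state $k\ge1$, the chain moves to $k-1$ with probability $\mu$ and to $0$ otherwise. From $0$, it moves to $m$ with probability $m^{-2}$ and stays otherwise. The chain is irreducible and aperiodic. The balance equations give $\pi(k)\le m^{-2}$ for $k\ge1$, so $\pi(0)\ge1-1/m$.

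*The parameters.* For $t\le m$, reaching $0$ and then staying there shows that

$$P^t(x,0)\ge(1-\mu^t)(1-1/m)\quad\text{for all }x.$$

Thus, for a constant $C$ depending only on $\epsilon$ and all large $\sigma$, we have $P^t(x,0)\ge\max\{3/4,e^{-\epsilon}\}$ whenever $C\sigma\le t\le m$. This gives $\tau=O(\sigma)$. Since the nonzero states contribute at most $1$ to $B$, it also gives $B=O(\sigma)$.

*The cost.* Consider an $\epsilon$-private local mechanism, and let $\rho_k$ be its probability of releasing a zero at distance $k$. Let $E_k$ be the event that the nearest released record is a zero at distance $k$.

Given $X_p=k\in[m]$, the chain follows the path $k,k-1,\dots,1,0$ with probability $\mu^{k-1}$. For $1\le t<k$, the state $k-t$ cannot be reached from $0$ in $t$ steps. Its influence at distance $t$ is therefore infinite, and by Lemma 1 it is erased. Hence $\Pr_k(E_k)\ge\mu^{k-1}\rho_k\ge\rho_k/\sigma$. The events $E_k$ are disjoint, so privacy gives

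$$\sum_{k=1}^m\rho_k\le\sigma e^\epsilon\sum_{k=1}^m\Pr\nolimits_0(E_k)\le e^\epsilon\sigma .$$

The expected number of released nonzero values is at most $1$. Consequently,

$$D^\star\ge m-e^\epsilon\sigma=(1-o(1))\,\sigma\log\sigma.\qquad∎$$
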